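# The Possible Regret Profiles of Combined Batch and Online Prediction

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how the min-max log-loss regret of an arbitrary i.i.d. class on $m$ letters can depend on the training and test sizes. We assume that $m\to\infty$, that the nominal training size $N$ satisfies $N/\log^3N\ge m$, and that all letter probabilities are at least $\log^2N/N$. The class may depend on $m$ and $N$. For sizes proportional to $N$, the limits of the normalized regret are exactly the upper envelopes of interval averages of curves $1/(t+s(t))$, with $s$ nonnegative and nondecreasing. These curves can jump. Within a window of order $N/\sqrt m$ samples, the limiting learning curves of priors are exactly the mixtures of shifted normal tails. For tests of that length we obtain an attainable lower bound on the batch-online regret in terms of the batch regret.**

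## I. Introduction

Batch prediction tests a trained predictor on one symbol, whereas online prediction starts without training and learns as it goes. Fogel and Feder [1] joined the two: the predictor sees $N$ training symbols and is then charged for $L$ further symbols. For the class of all distributions on a fixed alphabet of $m$ letters, they showed that the min-max regret per test symbol is

$$R^*(N,L)\simeq\frac{m-1}{2L}\log\Big(1+\frac LN\Big).\tag{1}$$

They argued informally that regular parametric classes obey a similar law. They also noted that, under (1), any test with $L\ll N$ costs as much per symbol as a single test.

This paper asks which laws can replace (1) when the class is arbitrary. We let $m\to\infty$ with $N/\log^3N\ge m$, and we exclude the edges of the simplex by requiring every letter probability to be at least $\log^2N/N$. Classes may depend on $m$ and $N$. Regrets are measured in units of $m/(2N)$, the batch regret in (1). Under these assumptions we prove three results.

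- **Proportional sizes.** In these units, (1) is an interval average of the curve $1/t$. The possible limits of the min-max regret are exactly the upper envelopes of such averages of curves $1/(t+s(t))$, where $s\ge0$ is nondecreasing (Theorem 1). This fails if the edges are allowed.
- **The shape of a jump.** Put $W=N\sqrt{2/m}$. After $N+uW$ samples, the Bayes regret of any prior is asymptotically $\int\Phi(z-u)\,d\mu(z)$ for some probability measure $\mu$, where $\Phi$ is the normal distribution function. Every $\mu$ occurs (Theorem 2).
- **A lower bound.** If the batch regret of a class is $x$, its regret on a test of length $\lambda W$ is at least $\frac1\lambda\int_0^\lambda\Phi(\Phi^{-1}(x)-u)\,du$. Every value between this bound and $x$ occurs (Theorem 3).

Thus, for arbitrary classes, the batch regime is $L\ll N/\sqrt m$ rather than $L\ll N$.

Sections II and III review earlier work and state the problem. Sections IV and V give estimates and a random construction. Sections VI and VII state and prove the theorems, and Section VIII concludes.

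## II. Previous Works

### A. Batch and Batch-Online Prediction

The multinomial batch regret was studied by Krichevskiy [2], and its leading term was found by Braess and Sauer [3]. Komaki [4] obtained the second term with the edges excluded. Following [1], Bondaschi and Gastpar [5] analyzed additive smoothing for binary memoryless and Markov sources, and Vituri and Feder [6] treated misspecification.

For a general prior, Gorle and Weissman [7] expressed the first two derivatives of the Poissonized mutual information through a prediction loss and a conditional mutual information. They also related the latter to the posterior covariance. To our knowledge, none of these works describes the set of attainable regret profiles.

### B. Sharp Transitions

Theorem 1 has a predecessor in Gaussian estimation. There the mean-square error obeys a single-crossing bound [8], which superposition codes attain [9], [10]. We carry these ideas over to the min-max problem of [1], using a Pólya urn in place of superposition.

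The scale of the window is also known in related settings. Dytso et al. [11] bounded the steepness of Gaussian transitions in dimension $d$ on the scale $d^{-1/2}$. Axelrod et al. [12] showed that $N$ samples on $m$ letters can be amplified by order $N/\sqrt m$ further samples. These results give the order of a transition's width, whereas Theorem 2 identifies all its possible shapes.

Our proofs borrow three further ideas: duplicating a sample [12], the telescoping argument of the pinning lemma [13], and soft covering [14]. The normal profile of a single random code reflects the dispersion $1/2$ of infinite constellations [15].

## III. Formal Problem Statement

A class $\Theta$ is a nonempty closed set of distributions on $m$ letters. Given $\theta\in\Theta$, the symbols $Y_1,Y_2,\dots$ are i.i.d., with joint law $p_\theta$. Define

$$R^*_\Theta(n,L)=\min_Q\max_{\theta\in\Theta}\frac1L\,\mathbf E_\theta\log\frac{p_\theta(Y_{n+1}^{n+L})}{Q(Y_{n+1}^{n+L}\mid Y^n)} .$$

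For a prior $w$, let $P$ be the mixture law and let $r_n=I(\theta;Y_{n+1}\mid Y^n)$ be its *learning curve*. Theorem 1 of [1] and the chain rule give

$$R^*_\Theta(n,L)=\max_w\frac1L\sum_{j=n}^{n+L-1}r_j.\tag{2}$$

By exchangeability,

$$J_n:=r_n-r_{n+1}=I(Y_{n+1};Y_{n+2}\mid Y^n)\ge0 .$$

Hence $R^*_\Theta$ is nonincreasing in both arguments, and for $L\le n$,

$$R^*_\Theta(n,L)\le R^*_\Theta(n,1)\le R^*_\Theta(n-L,L).\tag{3}$$

Averaging the optimal predictors of $k$ classes shows that

$$0\le R^*_{\Theta_1\cup\dots\cup\Theta_k}(n,L)-\max_iR^*_{\Theta_i}(n,L)\le\frac{\log k}{L}.\tag{4}$$

**Standing assumptions.** Fix any sequence $N=N_m$ with $N/\log^3N\ge m$, and let $m\to\infty$. Put $\tau=\log^2N/N$. Except in the example that ends Section VI, all classes and priors lie in

$$\mathcal P=\{\theta:\theta_y\ge\tau\text{ for all }y\}.$$

We write $\kappa=\sqrt{2/m}$, $W=\kappa N$ and $\tilde R=(2N/m)R^*$. Sample sizes are rounded up, and logarithms are natural. Error terms are uniform over priors, over $\theta$, and over $n$ in the stated range. The notation $n\asymp N$ means that $n/N$ stays in a fixed compact subset of $(0,\infty)$. Subscripts, as in $o_{L^2}$, name the norm in which a random error is small.

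## IV. Estimates for an Arbitrary Prior

Let $\hat p$ be the empirical distribution of $Y^n$, and let $q=q^{(n)}=\mathbf E[\theta\mid Y^n]$. Put $\ell_n=D(\theta\|q)$, so that $r_n=\mathbf E\ell_n$. Define

$$\langle a,b\rangle=\sum_y\frac{a_yb_y}{q_y},\qquad A_{yy'}=\frac{\operatorname{Cov}(\theta_y,\theta_{y'}\mid Y^n)}{\sqrt{q_yq_{y'}}},$$

$$d_y=\frac{\hat p_y}{\theta_y}-1,\qquad S_n=\sum_y\theta_yd_y^2 .$$

We write $\|\cdot\|$ for the norm of this inner product, and set $\eta=(\log N)^{-1/4}$.

*Lemma 1:* Let $n\asymp N$.

(a) Outside an event of probability smaller than any power of $1/N$, each of $\hat p_y$, $q_y$ and $P(y\mid Y^ny')$ equals $\theta_y(1+O(\eta))$, for all $y,y'$. There, $\ell_n=\frac12(1+O(\eta))\|\theta-q\|^2$.

(b) $S_n=\frac mn(1+o_{L^2}(1))$. Each of $\|\theta-\hat p\|^2$, $\|q-\hat p\|^2$ and $\|\theta-q\|^2$ is $O_{L^2}(m/N)$.

(c) We have $r_n\le(1+o(1))\frac m{2n}$, and

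$$r_n=\tfrac{1+o(1)}2\,\mathbf E\operatorname{tr}A+o(N^{-3}),\qquad J_n=\tfrac{1+o(1)}2\,\mathbf E\operatorname{tr}A^2+o(N^{-3}).$$

*Proof:* By Chernoff's bound, the event $\mathcal E=\{\max_y|d_y|>\eta\}$ has probability at most $\delta=2m\exp(-\eta^2n\tau/3)$. This is smaller than any power of $1/N$. Exclude $\mathcal E$, and also the event $P(\mathcal E\mid Y^n)>\sqrt\delta$, whose probability is at most $\sqrt\delta$.

On the remaining event, $\hat p_y\ge\tau/2$, and all but $\sqrt\delta$ of the posterior mass is on vectors within a factor $1+O(\eta)$ of $\hat p$. So $\mathbf E[\theta_y\mid Y^n]$ and $\mathbf E[\theta_y\theta_{y'}\mid Y^n]$ equal $\hat p_y$ and $\hat p_y\hat p_{y'}$ up to such a factor. Together with the quadratic expansion of the divergence, this proves (a). The quantities we average below are bounded by powers of $N$, so the excluded event can be ignored.

Given $\theta$, Pearson's statistic $nS_n$ has mean $m-1$ and variance at most $2m+n^{-1}\sum_y\theta_y^{-1}=O(m)$. Also $\|\theta-\hat p\|^2=(1+O(\eta))S_n$. By Jensen's inequality, $\|q-\hat p\|^2\le\mathbf E[\|\theta-\hat p\|^2\mid Y^n]$. The triangle inequality completes (b).

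For (c), note that

$$\mathbf E\operatorname{tr}A=\mathbf E\|\theta-q\|^2\le\mathbf E\|\theta-\hat p\|^2 .$$

Finally, $J_n=\mathbf E\sum_yq_yD(P(\cdot\mid Y^ny)\|q)$, and

$$P(y'\mid Y^ny)-q_{y'}=\operatorname{Cov}(\theta_y,\theta_{y'}\mid Y^n)/q_y .$$

Expanding the divergence by (a) gives the formula for $J_n$. ■

Next, define

$$H(y,y')=\frac{\mathbf 1\{y=y'\}}{\theta_y}-1,\qquad \xi_n=\frac\kappa N\sum_{i<j\le n}H(Y_i,Y_j),\qquad \xi=\xi_N .$$

*Lemma 2:* Given $\theta\in\mathcal P$, the variable $\xi$ converges in law to a standard normal $Z$, uniformly in $\theta$. Moreover, $\xi_n=O_{L^2}(1)$ for $n\asymp N$, and $\xi_n=\xi+o_{L^2}(1)$ for $n=N+O(W)$.

*Proof:* Write $H_{ij}=H(Y_i,Y_j)$. Given $\theta$, we have $\mathbf E[H_{ij}\mid Y_i]=0$ and $\mathbf EH_{ij}^2=m-1$. The summands are therefore orthogonal, which gives the $L^2$ claims.

By de Jong [16, Proposition 3.2], such a sum, with variance $\sigma^2$, is asymptotically normal if

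$$N^2\mathbf EH_{12}^4,\qquad N^3\mathbf EH_{12}^2H_{13}^2,\qquad N^4\mathbf EH_{12}H_{23}H_{34}H_{41}$$

are all $o(\sigma^4)$. Here they are $O(N^2m/\tau^2)$, $O(N^3m/\tau)$ and $N^4(m-1)$, while $\sigma^4\asymp N^4m^2$. ■

## V. Random Hypothesis Classes

Let $\pi$ be the symmetric Dirichlet prior with parameter $\beta=\log m$, and let $P_\pi$ be its mixture. Put

$$\iota(y^n)=\log\frac{p_\theta(y^n)}{P_\pi(y^n)},\qquad c_n(\theta)=\mathbf E_\theta\,\iota(Y^n),$$

$$\mathcal B=\{\theta:\min_y\theta_y\ge1/(50m)\}.$$

For large $m$ we have $\mathcal B\subset\mathcal P$.

*Lemma 3:* $\pi(\mathcal B)\to1$. For $\theta\in\mathcal B$ and $n\asymp N$,

$$c_{n+1}-c_n=(1+o(1))\frac m{2n},\qquad \iota(Y^n)=c_n-\frac Nn\cdot\frac{\xi_n}\kappa+o_{L^2}(\sqrt m).$$

Also, $c_N=\frac{m-1}2\log N+O(m\log^3m)$.

*Proof:* Represent $\theta$ by normalized independent Gamma$(\beta)$ variables. Each is below $e^{-3}\beta$ with probability at most $e^{-2\beta}=m^{-2}$. Their sum is below $2m\beta$ with probability tending to one. Hence $\pi(\mathcal B)\to1$.

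Fix $\theta\in\mathcal B$ and $n\ge50m\beta^2$, and put $\nu_y=n\theta_y\ge\beta^2$. Appending $y$ to $Y^n$ increases $\iota$ by

$$\log(1+m\beta/n)-\log(1+v_y),\qquad v_y=d_y+\beta/\nu_y .$$

Binomial moment bounds give $v_y=O_{L^6}(\nu_y^{-1/2})$. The event $v_y<-1/2$ has probability at most $e^{-\nu_y/8}$, and always $1+v_y\ge1/\nu_y$. Taylor's formula therefore gives

$$\log(1+v_y)=d_y+\frac\beta{\nu_y}-\frac{d_y^2}2+O_{L^2}(\beta\nu_y^{-3/2}).\tag{5}$$

Put $\epsilon_n=\beta\sqrt{m/n}$, which tends to zero for $n\asymp N$. Averaging (5) over $Y^n$ and $y\sim\theta$ yields

$$c_{n+1}-c_n=\frac{m-1}{2n}(1+O(\epsilon_n)).$$

For $n<50m\beta^2$, the increment lies between $0$ and $\log(n+m)$. Summing the increments proves the formula for $c_N$.

Finally, consider $\iota(Y^{n+1})+\frac1n\sum_{i<j\le n+1}H_{ij}$. It is symmetric in the samples. Up to a function of $Y^n$, it equals $d_y-\log(1+v_y)$ at $y=Y_{n+1}$, which is $O_{L^2}(\beta/\nu_y)$ by (5). By the Efron–Stein inequality, its variance is

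$$O\Big(n\sum_y\theta_y\beta^2/\nu_y^2\Big)=O(m\epsilon_n^2)=o(m).$$

This is the remaining claim. ■

We now build a random tree of depth $k$. Choose integers $0\le n_0\le\dots\le n_{k-1}$ and $M_1,\dots,M_k\ge1$.

- The root is a string of length $n_0$ drawn from $P_\pi$.
- For $1\le j<k$, each node at depth $j-1$ has $M_j$ children. These are independent continuations of its string to length $n_j$ under $P_\pi$.
- Each node at depth $k-1$ has $M_k$ leaves. These are independent draws from the posterior of $\pi$ given its string.

Let $\bar p$ be the uniform mixture of the i.i.d. laws at the leaves. Pick a uniform leaf $\theta$, denote its ancestors by $X^{n_j}$, and draw $Y^n$ from $p_\theta$. Averaged over the tree, $\theta\sim\pi$, and the symbols of $X$ and $Y$ are i.i.d. given $\theta$. Put $\bar M_j=M_1\cdots M_j$, with $\bar M_0=1$, and

$$T_j=\iota(X^{n_j}Y^n)-\iota(X^{n_j})\quad(j<k),\qquad T_k=0 .$$

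*Lemma 4:* We have

$$\log\frac{p_\theta(Y^n)}{\bar p(Y^n)}=\min_{0\le j\le k}\{\log\bar M_j+T_j\}+V,\qquad \mathbf Ee^{|V|}\le2(k+1).$$

*Proof:* Put $P_j=P_\pi(Y^n\mid X^{n_j})$ for $j<k$, and $P_k=p_\theta(Y^n)$. Then $e^V=\max_j(P_j/\bar M_j)/\bar p(Y^n)$.

Condition on the chosen path and on $Y^n$. The leaves whose last common ancestor with $\theta$ has depth $j$ form a fraction at most $1/\bar M_j$. Each assigns $Y^n$ expected probability $P_j$. Hence $\mathbf Ee^{-V}\le k+1$.

Condition instead on the tree and on the ancestor at depth $j$. Then $Y^n$ follows the mixture $\bar p_j$ of the leaves below that ancestor, and $\bar p\ge\bar p_j/\bar M_j$. Since $\mathbf E[P_j/\bar p_j(Y^n)]\le1$, summing over $j$ gives $\mathbf Ee^V\le k+1$. ■

Write $D_n(\theta)$ for the divergence between $p_\theta$ and $\bar p$ on $n$ symbols.

*Lemma 5:* Fix a tree, and let $\Theta$ contain a fraction at least $\omega$ of its leaves. Suppose that $|D_j(\theta)-b_j|\le\delta$ for all $\theta\in\Theta$ and $j\in\{n,n+L\}$. Then

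$$|LR^*_\Theta(n,L)-(b_{n+L}-b_n)|\le2\delta+\log(1/\omega).$$

The same holds with $\sum_{j=n}^{n+L-1}r_j$ in place of $LR^*_\Theta(n,L)$, for the uniform prior on $\Theta$.

*Proof:* The predictor $\bar p(\cdot\mid Y^n)$ has total regret $D_{n+L}(\theta)-D_n(\theta)$, which gives the upper bounds. The uniform mixture over $\Theta$ is at most $\bar p/\omega$. So $I(\theta;Y^j)$ is the average of $D_j(\theta)$ minus a divergence lying in $[0,\log(1/\omega)]$. With (2), this gives the lower bounds. ■

## VI. Test Sizes Proportional to the Training Size

Let $\mathcal S$ be the set of curves $f(t)=1/(t+s(t))$, $t>0$, where $s$ is nondecreasing with values in $[0,\infty]$.

*Theorem 1:* Under the standing assumptions, a function $\rho$ on $(0,\infty)^2$ is the pointwise limit of $\tilde R_{\Theta_m}(tN,\alpha N)$ for some classes $\Theta_m$ if and only if

$$\rho(t,\alpha)=\sup_{f\in\mathcal F}\frac1\alpha\int_t^{t+\alpha}f(v)\,dv\tag{6}$$

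for some nonempty $\mathcal F\subset\mathcal S$.

*Proof of Theorem 1:* We begin with necessity. For any sequence of priors, put $f_m(t)=\frac{2N}mr_{tN}$. By Helly's theorem and Lemma 1(c), a subsequence converges pointwise to a nonincreasing $f$ with $f(t)\le1/t$.

Since $\operatorname{tr}A^2\ge(\operatorname{tr}A)^2/m$, Lemma 1(c) also gives

$$J_n\ge(2-o(1))\,r_n^2/m-o(N^{-3}).$$

Summing over $n$, we get $f(a)-f(b)\ge\int_a^bf^2$ for $a<b$. Where $f(b)>0$, it follows that

$$\frac1{f(b)}-\frac1{f(a)}\ge(b-a)\frac{f(b)}{f(a)} .$$

Summing this over finer and finer partitions shows that $1/f(t)-t$ is nondecreasing. Thus $f\in\mathcal S$.

Let $\mathcal F$ consist of all such subsequential limits for priors on $\Theta_m$. By (2), each interval average in (6) is at most $\rho(t,\alpha)$. A limit of the priors that are optimal at $(tN,\alpha N)$ gives equality.

For sufficiency, first take a single curve with $s(t)=s_j$ on $[t_j,t_{j+1})$, where

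$$0<s_0<\dots<s_k=\infty,\qquad 0=t_0<\dots<t_{k+1}=\infty .$$

Build the tree with

$$n_j=s_jN,\qquad M_j=\lceil e^{ma_j/2}\rceil,\qquad a_j=\log\frac{1+t_j/s_{j-1}}{1+t_j/s_j}.$$

For $n=tN$ and $\theta\in\mathcal B$, Lemma 3 gives $T_j=\frac m2\log(1+t/s_j)+o_{L^2}(m)$.

Put $g_j(t)=a_1+\dots+a_j+\log(1+t/s_j)$. The difference $g_{j-1}-g_j$ is increasing and vanishes at $t_j$. So the minimum of the $g_i$ on $[t_j,t_{j+1})$ is $g_j$, and $\min_jg_j(t)=\int_0^tf$. By Lemma 4,

$$\mathbf E\Big[\mathbf 1\{\theta\in\mathcal B\}\,\Big|D_{tN}(\theta)-\frac m2\int_0^tf\Big|\Big]=o(m).$$

Fix finitely many values of $t$. By Markov's inequality, there is a tree in which half of the leaves lie in $\mathcal B$ and have error $o(m)$ at all these values. By Lemma 5, these leaves form a class whose regret has the limit (6), with $\mathcal F=\{f\}$, at any prescribed finite set of pairs $(t,\alpha)$.

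Curves of this kind approximate every member of $\mathcal S$ in $L^1$ on compact subsets of $(0,\infty)$. At finitely many pairs, the supremum in (6) is approached by a finite subfamily, and by (4) the union of the corresponding classes realizes its maximum. A diagonal argument gives convergence at all rational pairs. Since $R^*$ is monotone and (6) is continuous, convergence holds everywhere. ■

*Corollary 1:* Under the standing assumptions, if $\tilde R_{\Theta_m}(N,1)\to x$, then $x\le1$ and

$$\limsup\tilde R_{\Theta_m}(N,\alpha N)\le\frac{\log(1+\alpha x)}\alpha.\tag{7}$$

For each $x\in[0,1]$, some classes attain equality for all $\alpha>0$.

*Proof:* Lemma 1(c) gives $x\le1$. A limit $f\in\mathcal S$ of the priors optimal at $(N,\alpha N)$ has $f(1)\le x$. Hence $f(t)\le1/(t-1+1/x)$ for $t\ge1$, which gives (7). For equality, take the constant $s=1/x-1$ in Theorem 1 and use (3). ■

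At $x=1$, the right side of (7) is the factor $\log(1+\alpha)/\alpha$ found in [1].

The edges must be excluded in these results. Let $k=\lfloor(m-1)/2\rfloor$ and $a>0$. Consider the class whose members put mass $a/N$ on each of $k$ letters chosen among the first $2k$, and the rest on the last letter. By symmetry the uniform prior is optimal. If $U$ of the chosen letters are still unseen, then

$$\ell_n=\frac{aU}N\log(1+k/U).$$

At $n=tN$ we have $U/k\to e^{-at}$ in probability, so the limiting curve is $f(t)=ae^{-at}\log(1+e^{at})$. As $a\to0$,

$$-\frac{f'(1)}{f(1)^2}\to\frac{\log2-1/2}{\log^22}<1 .$$

Thus (7) fails for small $a$ and $\alpha$.

## VII. The Critical Window

A curve in $\mathcal S$ may fall from $1/t$ to zero at a single point. We now resolve such jumps. Put $n(u)=N+uW$, and let $\gamma$ be the standard normal density.

*Theorem 2:* Under the standing assumptions, every sequence of priors has a subsequence along which, locally uniformly in $u\in\mathbf R$,

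$$\frac{2N}m\,r_{n(u)}\to\int\Phi(z-u)\,d\mu(z)\tag{8}$$

for some probability measure $\mu$ on $[-\infty,\infty]$. Conversely, for every such $\mu$, some sequence of priors satisfies (8).

*Proof of Theorem 2:* Put $\tilde\ell_n=(2N/m)\ell_n$, which is bounded in $L^2$ by Lemma 1. Throughout, $n=N+O(W)$. We show that the mean loss given $\xi$ satisfies a transport equation in the limit.

*Step 1: Orthogonality.* Call $n$ *regular* if $J_n\le m^{7/4}/N^2$. Since $\sum_{n\ge N/2}J_n=O(m/N)$, only $O(Nm^{-3/4})=o(W)$ indices in the window are irregular.

Let $n$ be regular, and let $v$ be a function of $Y^n$ with $\mathbf E\|v\|^2=O(m/N)$. Then

$$\mathbf E[\langle\theta-q,v\rangle^2\mid Y^n]\le(\operatorname{tr}A^2)^{1/2}\|v\|^2 .$$

By Lemma 1(c) and the Cauchy–Schwarz inequality,

$$\mathbf E|\langle\theta-q,v\rangle|=O(m^{15/16}/N)=o(m/N).\tag{9}$$

Expand $\|(\theta-q)+v\|^2$, first with $v=q-\hat p$, and then with $v=q^{(n)}-q^{(n')}$ for $n'\le n$ in the window. By Lemma 1, for regular $n$,

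$$\mathbf E(\tilde\ell_n-1)^+\to0,\qquad\mathbf E(\tilde\ell_n-\tilde\ell_{n'})^+\to0.\tag{10}$$

*Step 2: Fresh samples.* Put

$$\Xi_n=\log\frac{p_\theta(Y^n)}{P(Y^n)},\qquad\zeta_n=\kappa\big(\Xi_n-\mathbf E[\Xi_N\mid\theta]\big).$$

Appending $y$ increases $\Xi_n$ by $e_y=\log(\theta_y/q_y)$. For $y=Y_{n+1}$, this increment has conditional mean $\ell_n$ given $(\theta,Y^n)$. Its second moment is $O(m/N)$ by Lemma 1.

The Efron–Stein inequality, applied given $\theta$, shows that $\zeta_N=O_{L^2}(1)$. Over the window, the martingale part of $\zeta_n$ has variance $O(\kappa^2Wm/N)=o(1)$. Since $\kappa m/(2N)=1/W$,

$$\zeta_{n(u)}=\zeta_N+\int_0^u\tilde\ell_{n(v)}\,dv+o_{L^2}(1).\tag{11}$$

In particular, $\zeta_n$ is bounded in $L^2$.

*Step 3: Duplicated samples.* Let $G$ be a symmetric function of $n+1$ letters, possibly depending on $\theta$. Because $d_y=\frac1n\sum_{i\le n}H(Y_i,y)$, symmetry gives the exact identity

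$$\mathbf E[\xi_{n+1}G(Y^{n+1})]=\frac\kappa N\binom{n+1}2\,\mathbf E\sum_y\theta_yd_y\,G(Y^ny).\tag{12}$$

The sum on the right compares repeating a past sample with drawing a fresh one.

Take $G=\Psi(\xi_{n+1})\zeta_{n+1}$, with $\Psi$ smooth and compactly supported. Appending $y$ changes $\xi_n$ by $\kappa(n/N)d_y$, and changes $\zeta_n$ by $\kappa e_y$. Since $\sum_y\theta_yd_y=0$, Taylor's formula shows that the sum in (12) equals

$$\kappa\frac nN\Psi'(\xi_n)\zeta_nS_n+\kappa\Psi(\xi_n)\sum_y\theta_yd_ye_y+O\big(\kappa^2(1+|\zeta_n|)S_n\big)$$

outside the event excluded in Lemma 1(a). For regular $n$, Lemma 1 and (9) give

$$\sum_y\theta_yd_ye_y=\langle\hat p-\theta,\theta-q\rangle+o_{L^1}(m/N)=-\frac mN\big(\tilde\ell_n+o_{L^1}(1)\big).$$

Now $\frac{\kappa^2}N\binom{n+1}2\sim N/m$, and $\frac NmS_n\to1$ in $L^2$. Using Lemma 2 to replace $\xi_n$ and $\xi_{n+1}$ by $\xi$, we obtain

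$$\mathbf E[\xi\Psi(\xi)\zeta_n]=\mathbf E[\Psi'(\xi)\zeta_n]-\mathbf E[\Psi(\xi)\tilde\ell_n]+o(1).$$

With $\Psi=\chi/\gamma$, this reads

$$\mathbf E\Big[\frac{\chi(\xi)}{\gamma(\xi)}\tilde\ell_n\Big]=\mathbf E\Big[\frac{\chi'(\xi)}{\gamma(\xi)}\zeta_n\Big]+o(1).\tag{13}$$

The error is uniform over functions $\chi$ with a common compact support and bounded $C^2$ norm.

*Step 4: The limit.* Define measures on the plane by

$$\Lambda_m(du,da)=\mathbf E[\tilde\ell_{n(u)}\mathbf 1\{\xi\in da\}]\,du ,$$

and pass to a vaguely convergent subsequence. The values of $u$ with irregular $n(u)$ have vanishing measure and do not affect the limit. By (10) and Lemma 2, the limit has the form $h(u,a)\gamma(a)\,du\,da$, where $0\le h\le1$ and $h$ is nonincreasing in $u$.

Let $\chi(u,a)$ be smooth and compactly supported. Apply (13) to $\partial_u\chi(u,\cdot)$ and integrate over $u$. Substitute (11) on the right and integrate by parts. The term with $\zeta_N$ vanishes, leaving

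$$\int\frac{\partial_u\chi}{\gamma}\,d\Lambda_m=-\int\frac{\partial_a\chi}\gamma\,d\Lambda_m+o(1).$$

Hence $(\partial_u+\partial_a)h=0$ in the sense of distributions, and $h(u,a)=h_0(a-u)$ almost everywhere.

Since $h$ is nonincreasing in $u$, we may take $h_0$ nondecreasing. Therefore $h_0(b)=\mu([-b,\infty])$ almost everywhere, for a probability measure $\mu$ on $[-\infty,\infty]$.

The $L^2$ bounds on $\tilde\ell_n$ and $\xi$ prevent mass from escaping in the variable $a$. So $\mathbf E\tilde\ell_{n(u)}$ converges weakly, as a function of $u$, to

$$\int h_0(a-u)\gamma(a)\,da=\int\Phi(z-u)\,d\mu(z).$$

The functions are monotone and the limit is continuous, so the convergence is locally uniform.

*Step 5: The converse.* Fix $z\in\mathbf R$. By Lemma 3 and the pigeonhole principle, there is a number $c$ such that

$$\mathcal B_0=\{\theta\in\mathcal B:|c_N(\theta)-c|\le1\}$$

has $\pi(\mathcal B_0)\ge m^{-2}$. Summing the increments of $c_n$ from $N/2$ to $N$ shows that $c\ge m/4$ for large $m$.

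Use the tree with $k=1$, $n_0=0$ and $M_1=\lceil e^{c+z/\kappa}\rceil$. For $\theta\in\mathcal B_0$, Lemmas 2 and 3 give

$$\iota(Y^{n(u)})=c+(u-\xi)/\kappa+o_{L^2}(1/\kappa).$$

Consequently,

$$\mathbf E_\theta\min\{\iota(Y^{n(u)}),\log M_1\}=c+\frac{g(u)+o(1)}\kappa,\qquad g(u)=\mathbf E\min\{u-Z,z\}.$$

Note that $g'(u)=\Phi(z-u)$.

By Lemma 4 and the inequalities of Jensen and Markov, $D_{n(u)}(\theta)$ differs from the left side by more than $4\log m$ with probability at most $4m^{-4}$. Fix finitely many values of $u$. Some tree then has a fraction at least $m^{-2}/2$ of its leaves in $\mathcal B_0$ and within this error at all of them. Keep these leaves.

Lemma 5, a diagonal argument and monotonicity now give classes $\Theta^z_m$ with

$$\tilde R_{\Theta_m^z}(n(u),\lambda W)\to\frac1\lambda\int_u^{u+\lambda}\Phi(z-v)\,dv\qquad(u\in\mathbf R,\ \lambda>0).\tag{14}$$

Their uniform priors have the same limiting interval averages. By monotonicity they satisfy (8) with $\mu=\delta_z$.

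For a mixture of $k$ priors, $I(\theta;Y^n)$ differs from the corresponding mixture of mutual informations by at most $\log k=o(\sqrt m)$. This realizes every finitely supported $\mu$ on $\mathbf R$. Such measures are weakly dense among probability measures on $[-\infty,\infty]$, and a last diagonal argument completes the proof. ■

We return to the min-max regret. For $\lambda>0$, define

$$G_\lambda(x)=\frac1\lambda\int_0^\lambda\Phi\big(\Phi^{-1}(x)-u\big)\,du,\qquad0\le x\le1 .$$

*Theorem 3:* Under the standing assumptions, the possible limits of the pair

$$\big(\tilde R_{\Theta_m}(N,1),\ \tilde R_{\Theta_m}(N,\lambda W)\big)$$

are exactly the points $(x,y)$ with $0\le x\le1$ and $G_\lambda(x)\le y\le x$.

*Proof of Theorem 3:* The bounds $y\le x\le1$ follow from (3) and Lemma 1(c). Apply Theorem 2 to the priors that are optimal at $(N,1)$, so that $x=\int\Phi(z)\,d\mu(z)$.

For $u\ge0$, the map $p\mapsto\Phi(\Phi^{-1}(p)-u)$ is convex, because its derivative is $\exp(u\Phi^{-1}(p)-u^2/2)$. Jensen's inequality gives

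$$\int\Phi(z-u)\,d\mu(z)\ge\Phi\big(\Phi^{-1}(x)-u\big).$$

Averaging over $u\in[0,\lambda]$ and using (2) shows that $y\ge G_\lambda(x)$.

Conversely, Theorem 1 with the constant $s=1/y-1$ supplies classes whose normalized regret tends to $y$ throughout the window, by monotonicity. This settles the cases $x=0$ and $x=1$, where $y=x$.

Otherwise, take the union of these classes with $\Theta_m^z$, where $z=\Phi^{-1}(x)$. By (4), its limiting regret at $(n(u),\lambda'W)$ is the larger of $y$ and the limit in (14), for all $u$ and $\lambda'>0$. At $(N,\lambda W)$ this is $y$. Applying (3) with $L=\lambda'W$ and letting $\lambda'\to0$ shows that its batch regret tends to $x$. ■

Under the standing assumptions, Theorem 3 separates three regimes.

- When $L\ll N/\sqrt m$, every class has $R^*(N,L)=R^*(N,1)+o(m/N)$. This follows from $x-G_\lambda(x)\le\lambda/(2\sqrt{2\pi})$.
- When $L=\lambda W$, the largest value of $R^*(N,1)-R^*(N,L)$ over all classes is
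$$\frac m{2N}\Big(\max_x\,[x-G_\lambda(x)]+o(1)\Big).$$
- When $L\gg N/\sqrt m$, some classes have $R^*(N,1)\sim m/(2N)$ and $R^*(N,L)=o(m/N)$. This follows by a diagonal argument, since $G_\lambda(x)\to0$ as $\lambda\to\infty$ for each $x<1$.

## VIII. Conclusions and Future Work

For growing alphabets, with $N/\log^3N\ge m$ and the edges excluded, we have described every limiting min-max regret profile at proportional sizes. In the window of order $N/\sqrt m$ we have described every limiting Bayes learning curve, together with the exact range of the batch and batch-online regrets.

Two questions remain open. First, Theorem 2 implies that each limiting min-max profile in the window is an envelope of averages of normal mixtures, but we have not determined which envelopes occur. Second, the example in Section VI shows that the edges create additional profiles at proportional sizes. We do not know their full description, or whether they also change the bound in Theorem 3.
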